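# Marginal Nonparametric Regression With Correlated Responses: The Exact Price of Locality Under a Uniform Random Design

Claude

*Autonomous unpublished manuscript*

## Abstract

We study marginal nonparametric regression when the covariate values are independent and uniform, the regression function lies in a periodic Sobolev ball, and the covariance matrix $V$ of the responses is known. An estimator is *$r$-local* if its value at each point uses only responses whose covariates fall in a window covering a fraction $r$ of the range. We find the exact asymptotic minimax mean integrated squared error of $r$-local estimators, linear or not. It is Pinsker's formula with the sample size replaced by $r^{-1}E\operatorname{tr}(V_S+RI)^{-1}$, where $V_S$ is a random principal submatrix and $R$ is the risk itself. The case $r=1$ extends Pinsker's theorem to correlated errors.

No block, stationary or mixing structure is required of $V$, and it may be nearly singular. We assume that the window is polynomially wider than the bandwidth, that the trace concentrates, that no single error is predictable to the accuracy of the fit, and that window averages of the errors are negligible.

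For longitudinal data with a fixed, nonsingular, nondiagonal covariance, shrinking windows gain nothing from the correlation, and every fixed $r<1$ is inefficient. For differenced errors, every fixed $r<1$ loses a power of the sample size. When $V$ is well conditioned, all asymptotically minimax linear estimators share one explicit non-local equivalent kernel.

KEY WORDS: Clustered data; Equivalent kernels; Generalized least squares; Longitudinal models; Minimax risk; Pinsker's theorem; Random matrices; Smoothing splines; Working independence.

Short title: The Price of Locality

## 1 INTRODUCTION

The aim of this paper is to determine how much efficiency a regression estimator must lose by being local when the responses are correlated. We obtain the answer, including its constant, as a function of the window width and the covariance matrix.

We observe responses $Y=(Y_1,\dots,Y_N)^T$ and covariates $X=(X_1,\dots,X_N)$ from the marginal model
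$$E(Y_i\mid X)=g(X_i),\qquad \operatorname{cov}(Y\mid X)=V. \tag{1}$$
The $X_i$ are independent and uniform, and $V$ is known and does not depend on $X$. Longitudinal data on $n$ subjects with $m$ visits each have $N=nm$ and $V=I_n\otimes\Sigma$.

Lin and Carroll (2000) showed that the usual kernel estimating equations do best when they ignore the correlation. Welsh, Lin and Carroll (2002) found that generalized least squares splines do gain from it, and that their weights are not local. They suggested that the second fact partly explains the first. Wang (2003) then constructed a kernel estimator that also gains, and Lin, Wang, Welsh and Carroll (2004) showed that the spline is asymptotically an estimator of Wang's type. Chen, Fan and Jin (2008) established linear minimax efficiency for a weighted local linear smoother. These papers concern particular or linear estimators for clustered data. They leave open whether *every* efficient estimator is non-local, and how far it must reach.

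Answering this requires exact minimax constants. For independent errors they are due to Pinsker (1980) and Nussbaum (1985). Efromovich (1999) and Yang (2001) studied dependent errors under random designs, in regimes where the shape of $g$ is estimated at the independent-data rate. Pathak, Wainwright and Xiao (2024) characterized the minimax risk of general random linear models, up to a constant factor, by a maximized Gaussian Bayes risk. We use the same maximization, and evaluate it exactly.

We give three sets of results. First, Section 2 gives the exact minimax risk for a given window width, under four conditions on the width and on $V$. The risk solves a fixed-point equation of Marchenko–Pastur type. Such equations are familiar in high-dimensional ridge regression (Dicker, 2016; Atanasov, Zavatone-Veth and Pehlevan, 2024) and in kernel ridge regression with independent errors (Misiakiewicz and Saeed, 2024). Here the features are functions of one scalar covariate, neither $V$ nor the penalty is bounded away from singularity, and the bounds must hold over a whole Sobolev ball.

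Second, Section 3 evaluates the result. For a fixed nonsingular $\Sigma$, the variances found by Lin and Carroll and by Wang correspond to the two ends of a single efficiency curve. For differenced errors, locality changes the rate of convergence.

Finally, Section 4 shows that, for well-conditioned $V$, non-local weights like those seen by Welsh et al. are forced on every efficient linear estimator. Section 5 contains concluding remarks, and the proofs are in the appendices.

## 2 Local Estimators: Theory

### 2.1 Preliminaries

Regard $[0,1)$ as a circle. Fix an integer $q\ge1$ and $L>0$. Let $\mathcal G$ consist of the periodic Sobolev functions with $\int (g^{(q)})^2\le L^2$ and $|\int g|\le L$.

Write $g=\sum_{k\in\mathbb Z}\theta_k\phi_k$, where $\phi_0=1$ and, for $k>0$, $\phi_k(x)=\sqrt2\cos2\pi kx$ and $\phi_{-k}(x)=\sqrt2\sin2\pi kx$. The smoothness constraint is $\sum a_k^2\theta_k^2\le1$, with $a_k=(2\pi|k|)^q/L$.

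Let $0<r\le1$. An estimator is **$r$-local** if each point $s$ has an arc $B(s)$ of length $r$, fixed in advance, such that $\hat g(s)$ is a function of $X$ and $\{Y_i:X_i\in B(s)\}$. It may be nonlinear, and it may use $V$ and all the covariates. Every estimator is 1-local. Define
$$\mathcal M_r=\inf_{\hat g\ r\text{-local}}\ \sup\ E\int(\hat g-g)^2,$$
where the supremum is over $g\in\mathcal G$ and all distributions satisfying (1).

Put $\beta=2q/(2q+1)$. Pinsker's constant and bandwidth are
$$P=\{(2q+1)L^2\}^{1-\beta}\Big\{\frac{q}{\pi(q+1)}\Big\}^{\beta},\qquad h(\tau)=\Big\{\frac{2q(2\pi)^{2q}}{(q+1)(2q+1)L^2\tau}\Big\}^{1/(2q+1)}.$$
Direct calculation shows that, for $h=h(\tau)$,
$$P\tau^{-\beta}=\frac1{\tau h}\int(1-|u|^q)_+^2\,du+\frac{L^2h^{2q}}{(2\pi)^{2q}}=\frac{2q}{(q+1)\tau h}. \tag{2}$$
For independent errors with variance $\sigma^2$, the minimax risk is asymptotic to (2) with $\tau=N/\sigma^2$.

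### 2.2 The Effective Sample Size

The set $S=\{i:X_i\in B(s)\}$ contains each index independently with probability $r$. Let $V_S$ be the corresponding principal submatrix of $V$, and put
$$\tau_r(t)=r^{-1}E\operatorname{tr}(V_S+tI)^{-1}.$$
Define $R$ by
$$R=P\{\tau_r(R)\}^{-\beta}. \tag{3}$$
The positive root is unique, because $t^{1/\beta}\tau_r(t)$ increases strictly from $0$ to $\infty$.

Equation (3) has a simple interpretation. Each observation contributes the reciprocal of the variance left after its error is predicted from the other errors in the window. Those errors are seen only through residuals, and the error in the fitted curve blurs each residual with variance $R$.

### 2.3 The Minimax Risk

Both $V$ and $r$ may vary with $N$. We use the following conditions as $N\to\infty$.

**(C1)** $R\to0$, and $r\ge R^{\kappa}$ for some fixed $\kappa<1/(2q)$.

**(C2)** For each $\epsilon>0$,
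$$\Pr\Big\{\Big|\frac{\operatorname{tr}(V_S+RI)^{-1}}{r\tau_r(R)}-1\Big|>\epsilon\Big\}=o(R).$$

**(C3)** For some fixed $a>0$, $\Pr\{\max_iR[(V_S+RI)^{-1}]_{ii}>R^a\}=o(R)$.

**(C4)** $\mathbf 1^TV\mathbf 1/N^2+(1-r)\operatorname{tr}V/(rN^2)=o(R)$.

The bandwidth has order $R^{1/(2q)}$, so (C1) makes the window polynomially wider than the bandwidth. Condition (C2) is automatic when $r=1$. Condition (C3) prevents any one error from being predictable to accuracy $R$. It suffices to check it for the full matrix, since $[(V_S+RI)^{-1}]_{ii}\le[(V+RI)^{-1}]_{ii}$. Condition (C4) makes the average error in a window negligible.

**Theorem 1.** *In model (1), with independent uniform covariates and known positive semidefinite $V$, suppose that (C1)–(C4) hold. Then*
$$\mathcal M_r=\{1+o(1)\}R .$$
*The lower bound holds already for Gaussian errors and does not need (C4). The upper bound is attained by a linear estimator with arcs centered at $s$. If $r=1$ and the target is $g-\int g$, the same conclusion holds without (C4).*

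The estimator is a penalized generalized least squares fit. It is the value at $s$ of the function minimizing
$$\{Y_S-g(X_S)\}^T(V_S+\delta RI)^{-1}\{Y_S-g(X_S)\}+\sum_{k\ne0}\theta_k^2/\lambda_k^* . \tag{4}$$
Here $\delta\to0$, and $\lambda^*$ solves a concave maximization given in Appendix B. The estimator is set to zero for a collection of sets $S$ having probability $o(R)$.

## 3 MSE Comparisons

### 3.1 Covariances Bounded Away From Singularity

Write $V^{ij}$ for the entries of $V^{-1}$.

**Corollary 1.** *Suppose that the eigenvalues of $V$ are bounded away from zero, its diagonal is bounded, and $\mathbf 1^TV\mathbf 1/N^2=o(N^{-\beta})$. Let $r\ge N^{-\kappa'}$ for some $\kappa'<1/(2q+1)$. Then $\mathcal M_r\sim P\{\tau_r(0)\}^{-\beta}$. If the eigenvalues are also bounded above, then*
$$\tau_r(0)=\sum_i\frac1{V_{ii}}+O(rN),\qquad \tau_1(0)-\tau_r(0)\asymp(1-r)\sum_{i\ne j}(V^{ij})^2 . \tag{5}$$

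By the first part of (5), no estimator with shrinking windows improves on the minimax risk for independent errors with the same variances. This conclusion covers nonlinear estimators. By the second part, an $r$-local estimator can be fully efficient if and only if $(1-r)\sum_{i\ne j}(V^{ij})^2=o(N)$.

### 3.2 Longitudinal Data

Let $V=I_n\otimes\Sigma$ with $\Sigma$ fixed and nonsingular. Then
$$\tau_r(0)=n\sum_{\emptyset\ne A\subset\{1,\dots,m\}}r^{|A|-1}(1-r)^{m-|A|}\operatorname{tr}(\Sigma_A)^{-1}. \tag{6}$$
This polynomial runs from $n\sum_j1/\Sigma_{jj}$ at $r=0$ to $n\operatorname{tr}\Sigma^{-1}$ at $r=1$. It is strictly increasing unless $\Sigma$ is diagonal. Thus an estimator that ignores an arc of fixed length when fitting each $s$ is inefficient, however far that arc is from $s$.

Table 1 evaluates (6) for three correlation matrices considered by Welsh et al.

| Correlation | $r\to0$ | $r=0.1$ | $r=0.5$ | $r=0.9$ |
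|---|---|---|---|---|
| Exchangeable, $\rho=0.6$ | 0.62 | 0.67 | 0.85 | 0.98 |
| Autoregressive, $\rho=0.6$ | 0.64 | 0.68 | 0.84 | 0.97 |
| $\rho_{12}=\rho_{23}=0.8,\ \rho_{13}=0.3$ | 0.05 | 0.08 | 0.37 | 0.85 |

Table 1: Limiting efficiency $\mathcal M_1/\mathcal M_r$ of the best $r$-local estimator, for $m=3$ and $q=2$.

Welsh et al. expected different behavior when $m$ grows. Take unit variances, a fixed exchangeable correlation $\rho\in(0,1)$, and $m\to\infty$ with $m=o(n^{1/(2q)})$. Corollary 1 applies, and
$$\tau_r(0)=\frac N{1-\rho}\Big(1-E\frac{\rho}{1+\rho Z}\Big),\qquad Z\sim\text{Binomial}(m-1,r).$$
For windows as in Corollary 1, full efficiency is therefore attainable exactly when $rm\to\infty$.

### 3.3 A Nearly Singular Case

Suppose that the responses are successive changes in a quantity measured with error. The errors are then $e_i-e_{i-1}$, where $e_0,\dots,e_N$ are uncorrelated with variance one.

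**Corollary 2.** *For these errors,*
$$\mathcal M_1\sim P^{(2q+1)/(q+1)}\Big(\frac2N\Big)^{2q/(q+1)},\qquad \mathcal M_r\sim P\Big\{\frac{6(1-r)}{(3-r)N}\Big\}^{2q/(2q+1)}\quad\text{for fixed }r<1.$$

When $q=2$, the unrestricted risk has order $N^{-4/3}$. An estimator that uses 99% of the covariate range at each point cannot beat order $N^{-4/5}$.

The fixed point in (3) is essential here. Since $\operatorname{tr}V^{-1}\asymp N^2$, substituting that trace into Pinsker's formula would give the incorrect order $N^{-8/5}$.

## 4 Equivalent Kernels of Efficient Estimators

A linear estimator has the form $\hat g(s)=w(s)^TY$, where $w(s)$ depends on $X$. Up to a factor $N$, $w_i(s)$ is the equivalent kernel of Welsh et al. Put $\|w\|_*^2=E\int|w(s)|^2ds$.

**Theorem 2.** *Suppose that the eigenvalues of $V$ are bounded away from zero and infinity. Let $\tau=\operatorname{tr}V^{-1}$ and $h=h(\tau)$, and define*
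$$w_i^\circ(s)=\frac1\tau\sum_jV^{ij}K_h(s-X_j),\qquad K_h(x)=\sum_{k\in\mathbb Z}(1-|hk|^q)_+\cos2\pi kx .$$
*Every linear estimator with maximum risk $\{1+o(1)\}\mathcal M_1$ satisfies $\|w-w^\circ\|_*=o(\|w^\circ\|_*)$. For fixed $r$, the share of $\|w\|_*^2$ due to observations outside the arc of length $r$ centered at $s$ is*
$$(1-r)\,\frac{\sum_{i\ne j}(V^{ij})^2}{\sum_{i,j}(V^{ij})^2}+o(1).$$

In longitudinal data, the equivalent kernel of a response must therefore have a bump at the covariate value of each other visit $j$, with height proportional to $V^{ij}$. Weights of this form arise for the estimators of Wang (2003) and Lin et al. (2004). Theorem 2 shows that efficiency requires them.

For the three rows of Table 1, the limiting non-local shares as $r\to0$ are 0.22, 0.27 and 0.58.

## 5 Discussion

Welsh et al. observed that splines are both non-local and comparatively efficient. Under our conditions, Theorem 1 gives the exact rate of exchange between these two properties. The loss suffered by the early kernel methods cannot be repaired by a better local method in the fixed-$\Sigma$ model.

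Several restrictions should be kept in mind. The covariates are independent and uniform, as in the numerical work of Welsh et al., and we have not treated dependence among them. The regression function is periodic, and $q$, $L$ and $V$ are known. Locality refers to which responses are used, so a bandwidth selected from all the responses makes an estimator non-local in our sense. Finally, (C3) excludes a fixed singular $\Sigma$ when $r=1$, and we do not know the exact constant in that case.

## Appendix A Two Matrix Lemmas

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_j$ for the Schatten $j$-norm, and $\preceq$ for the positive semidefinite order. The positive constants $c$ and $C$ do not depend on $N$.

We use the noncommutative Rosenthal inequality (Junge and Xu, 2003). For independent mean-zero random matrices $Z_i$ of any size and each integer $k\ge1$,
$$E\Big\|\sum Z_i\Big\|_{2k}^{2k}\le C_k\Big\{\operatorname{tr}\Big(\sum EZ_iZ_i^T\Big)^k+\operatorname{tr}\Big(\sum EZ_i^TZ_i\Big)^k+\sum E\|Z_i\|_{2k}^{2k}\Big\}. \tag{A.1}$$

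**Lemma 1.** *Let $Z=\sum Z_i$, where the $Z_i$ are independent, have mean zero and have rank at most one. Suppose that $\Gamma_1,\Gamma_2\succeq0$ satisfy $\sum EZ_i^TFZ_i=\operatorname{tr}(F\Gamma_1)\Gamma_2$ for all symmetric $F$. Suppose also that, for some $\sigma\le1$,*
$$\|\Gamma_2\|\operatorname{tr}\Gamma_1\le1,\qquad \|\Gamma_1\|\operatorname{tr}\Gamma_2\le\sigma,\qquad \|Z_i\|^2\le\sigma .$$
*Then $E\|Z^TZ-EZ^TZ\|_{2k}^{2k}\le C_k\sigma^k\nu$, where $\nu=\operatorname{tr}\Gamma_1\operatorname{tr}\Gamma_2$.*

*Proof.* The assumptions give
$$\sum EZ_i^TZ_i=(\operatorname{tr}\Gamma_1)\Gamma_2\preceq I,\qquad \sum EZ_iZ_i^T=(\operatorname{tr}\Gamma_2)\Gamma_1\preceq\sigma I,$$
and both matrices have trace $\nu$. Since $(Z_i^TZ_i)^2\preceq\sigma Z_i^TZ_i$, (A.1) gives the required bound for $\sum(Z_i^TZ_i-EZ_i^TZ_i)$.

The remaining sum $\sum_{i\ne j}Z_i^TZ_j$ is four times the average, over all index sets $\mathcal I$, of $\sum_{i\in\mathcal I}Z_i^TZ'$, where $Z'=\sum_{j\notin\mathcal I}Z_j$. By Jensen's inequality it suffices to treat a fixed $\mathcal I$. Applying (A.1) to $Z'$, and to $\Gamma_1^{1/2}Z'$ written as a column vector, gives
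$$E\|Z'\|_{2k}^{2k}\le C_k\nu,\qquad E\|\Gamma_1^{1/2}Z'\|_2^{2k}\le C_k(\sigma\operatorname{tr}\Gamma_1)^k. \tag{A.2}$$
For the second bound, both $\sum E\|\Gamma_1^{1/2}Z_j\|_2^2$ and each $\|\Gamma_1^{1/2}Z_j\|_2^2$ are at most $\sigma\operatorname{tr}\Gamma_1$.

Now apply (A.1) to $\sum_{i\in\mathcal I}Z_i^TZ'$, conditionally on $Z'$. The two variance terms are at most $\|\Gamma_1^{1/2}Z'\|_2^{2k}\operatorname{tr}\Gamma_2^k$ and $\sigma^k\|Z'\|_{2k}^{2k}$. Because $Z_i$ has rank at most one, Jensen's inequality gives
$$\|Z_i^TZ'\|_{2k}^{2k}\le\sigma^{k-1}\operatorname{tr}\{Z_iZ_i^T(Z'Z'^T)^k\},$$
so the third term is also at most $\sigma^k\|Z'\|_{2k}^{2k}$. The result follows from (A.2) and $(\operatorname{tr}\Gamma_1)^k\operatorname{tr}\Gamma_2^k\le\nu$. ∎

The next proof uses a resolvent expansion in the manner of Khorunzhy, Khoruzhenko and Pastur (1996).

**Lemma 2.** *Let $b,p\ge1$. Let $\Xi$ have independent, identically distributed, mean-zero rows $\xi_i^T$, with $|\xi_i|^2\le b$ and $\Gamma=pE\xi_i\xi_i^T\preceq bI$. Let $0\preceq H\preceq bI$, $\operatorname{tr}H\le bp$ and $\max_i H_{ii}\le\ell$. Put*
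$$Q=(I+\Xi^TH\Xi)^{-1},\qquad Q'=(I+H^{1/2}\Xi\Xi^TH^{1/2})^{-1},$$
*and let $x=p^{-1}E\operatorname{tr}(\Gamma Q)$ and $y=p^{-1}E\operatorname{tr}(HQ')$. Then $0\le x,y\le b$ and, for an absolute constant $C$,*
$$\|EQ-(I+y\Gamma)^{-1}\|+\|EQ'-(I+xH)^{-1}\|\le Cb^3(\ell^{1/2}+p^{-1/2}).$$

*Proof.* The bounds on $x$ and $y$ are immediate. We may assume $b\ell\le1/4$, since otherwise the last inequality is trivial.

Let $u_i$ be the $i$th column of $H^{1/2}$. Place $\xi_i$ and $\Gamma$ in the first summand of an orthogonal direct sum, and $u_i$ and $H$ in the second. Define
$$J_i=\xi_iu_i^T-u_i\xi_i^T,\qquad G=\Big(I+\sum_jJ_j\Big)^{-1},\qquad G_i=\Big(I+\sum_{j\ne i}J_j\Big)^{-1}.$$
The $J_i$ are skew-symmetric, so $\|G\|,\|G_i\|\le1$. The diagonal blocks of $G$ are $Q$ and $Q'$. Also $\|J_i\|\le(bH_{ii})^{1/2}$ and
$$G=G_i-GJ_iG_i=G_i-G_iJ_iG_i+GJ_iG_iJ_iG_i. \tag{A.3}$$

Fix unit vectors $v,v'$, and set $\alpha_i^2=E|J_iv|^2$ and $\gamma_i^2=E|J_iG_iv'|^2$. If $f$ is independent of $\xi_i$ and $|f|\le1$, then $E|J_if|^2\le bH_{ii}/p+bE(u_i^Tf)^2$. Hence $\sum\alpha_i^2\le2b^2$. By (A.3), $|u_i^TG_iv'|\le|u_i^TGv'|+\ell^{1/2}|J_iG_iv'|$. Therefore $\sum\gamma_i^2\le3b^2+2b\ell\sum\gamma_i^2$, and so $\sum\gamma_i^2\le6b^2$.

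Let $J_i'$ be an independent copy of $J_i$. By (A.3),
$$Ev^TJ_iGv'=-Ev^TJ_i'G_iJ_i'G_iv'+O\{(b\ell)^{1/2}\alpha_i\gamma_i\}.$$
Replacing the two factors $G_i$ by $G$ in turn adds errors of the same order, because $\|G-G_i\|\le(b\ell)^{1/2}$ and $|(G-G_i)v'|\le|J_iG_iv'|$. Sum over $i$ and use $I=G+\sum J_iG$. In operator norm,
$$I=EG-\sum_iE(J_i'GJ_i'G)+O(b^3\ell^{1/2}).$$

Integrating over the $J_i'$ alone gives
$$-\sum_iE'(J_i'GJ_i')=\hat y\Gamma+\hat xH-p^{-1}(\Gamma G^TH+HG^T\Gamma),$$
where $\hat x=\operatorname{tr}(\Gamma G)/p$ and $\hat y=\operatorname{tr}(HG)/p$. Resampling $\xi_i$ changes $G$ by a matrix of rank at most two and norm at most $2(bH_{ii})^{1/2}$. By the Efron–Stein inequality, $\hat x$ and $\hat y$ have variances $O(b^4/p)$. Thus
$$(I+y\Gamma+xH)EG=I+O\{b^3(\ell^{1/2}+p^{-1/2})\}.$$
Multiply by $(I+y\Gamma+xH)^{-1}$ and take diagonal blocks. ∎

## Appendix B The Upper Bound in Theorem 1

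### B.1 Notation for Both Bounds

Put $\tau=\tau_r(R)$, $h=h(\tau)$ and
$$p=r\tau R=R\,E\operatorname{tr}(V_S+RI)^{-1}\le rN.$$
By (2), $p\asymp r/h$ and $R\asymp h^{2q}$. By (C1), $p$ lies between two positive powers of $1/R$.

Call $S$ *regular* if
$$|S|\ge rN/2,\qquad \max_iR[(V_S+RI)^{-1}]_{ii}\le R^a,\qquad |p^{-1}R\operatorname{tr}(V_S+RI)^{-1}-1|\le\epsilon_N.$$
If $\epsilon_N\to0$ slowly enough, (C2), (C3) and Chernoff's inequality show that $S$ is regular with probability $1-o(R)$. For regular $S$ and all $u>0$,
$$(1-\epsilon_N)\min(1,u^{-1})\le p^{-1}R\operatorname{tr}(V_S+uRI)^{-1}\le(1+\epsilon_N)\max(1,u^{-1}). \tag{B.1}$$

Set $\delta=p^{-\eta}$, $U=V_S+\delta RI$ and $H_0=RU^{-1}$. Then $H_0\preceq\delta^{-1}R(V_S+RI)^{-1}$. Any $0\preceq H\preceq H_0$ therefore meets the conditions of Lemma 2 with $b=C/\delta$ and $\ell=R^a/\delta$. Fix $\eta>0$ so small that $b^5(\ell^{1/2}+p^{-1/2})\to0$. The error in Lemma 2 is then $o(b^{-2})$.

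If $H_0-H$ has rank at most one, Lemma 2 and eigenvalue interlacing give
$$y=p^{-1}R\operatorname{tr}\{V_S+(x+\delta)RI\}^{-1}+o(1/b). \tag{B.2}$$
All error terms below are uniform over regular $S$.

### B.2 Reduction to a Bayes Risk

Let $\mathcal K$ be the set of sequences $\lambda_k=\lambda_{-k}\ge0$, $k\ne0$, with $\sum a_k^2\lambda_k\le1$. It is convex and compact in $\ell^1$. Let $B$ be the arc centered at $s$. For weights indexed by $S$ with $\sum w_i=1$, define
$$e(w,\lambda)=w^TUw+\sum_{k\ne0}\lambda_k\Big|\sum_{i\in S}w_i\exp\{2\pi\sqrt{-1}\,k(X_i-s)\}-1\Big|^2 .$$
Its minimizer $w_\lambda$ is unique, is continuous in $\lambda$, and depends on $(X,s)$ only through the differences $X_i-s$. It is the weight vector of the fit (4) with penalty sequence $\lambda$.

Let $E_0$ denote expectation restricted to regular $S$. The function $\mathcal B(\lambda)=E_0e(w_\lambda,\lambda)$ is concave, continuous and free of $s$. Let $\lambda^*$ maximize it over $\mathcal K$. For $\lambda\in\mathcal K$ and $\lambda^t=(1-t)\lambda^*+t\lambda$,
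$$\mathcal B(\lambda^*)\ge\mathcal B(\lambda^t)\ge(1-t)\mathcal B(\lambda^*)+tE_0e(w_{\lambda^t},\lambda).$$
Letting $t\downarrow0$ and using Fatou's lemma gives $E_0e(w_{\lambda^*},\lambda)\le\mathcal B(\lambda^*)$.

Use the estimator $w_{\lambda^*}^TY_S$ for regular $S$, and zero otherwise. For $g\in\mathcal G$, the sequence $\lambda_k=(\theta_k^2+\theta_{-k}^2)/2$ belongs to $\mathcal K$. By translation invariance and Parseval's identity, the integrated risk is at most $E_0e(w_{\lambda^*},\lambda)+o(R)$.

It remains to show that $\mathcal B(\lambda)\le\{1+o(1)\}R$ uniformly over $\mathcal K$. By continuity we may take $\lambda$ nonzero and finitely supported.

Condition on a regular $S$, so that the $X_i$, $i\in S$, are independent and uniform on $B$. Then $e(w,\lambda)$ is the mean squared error at $s$ when the $\theta_k$ are independent $N(0,\lambda_k)$ and the errors have covariance $U$. Expand $g$ minus its mean over $B$ as $\vartheta^T\psi$. Here the components of $\psi$ are trigonometric polynomials that have mean zero and are orthonormal under the uniform distribution on $B$, and $\vartheta\sim N(0,\Omega)$ with $\Omega\succ0$.

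Let $\Psi$ have rows $\psi(X_i)^T$, with average $\bar\psi^T$. Define
$$W=U^{-1}-\frac{U^{-1}\mathbf 1\mathbf 1^TU^{-1}}{\mathbf 1^TU^{-1}\mathbf 1},\qquad H=RW,\qquad D=(r\tau\Omega)^{-1},\qquad A=p^{-1}\Psi^TH\Psi .$$
Since $W\mathbf 1=0$ and $WUW=W$, the estimator $\hat\vartheta=(\Omega^{-1}+\Psi^TW\Psi)^{-1}\Psi^TWY_S$ has error covariance
$$\Delta=(R/p)(D+A)^{-1}\preceq\Omega.$$
The estimator $\bar Y_S+\{\psi(s)-\bar\psi\}^T\hat\vartheta$ has weights summing to one. Hence
$$e(w_\lambda,\lambda)^{1/2}\le\{\psi(s)^T\Delta\psi(s)\}^{1/2}+(\bar\psi^T\Delta\bar\psi)^{1/2}+(\mathbf 1^TU\mathbf 1)^{1/2}/|S|. \tag{B.3}$$
Now $E\mathbf 1^TV_S\mathbf 1=r^2\mathbf 1^TV\mathbf 1+r(1-r)\operatorname{tr}V$. By (C4), the last term of (B.3) has mean square $o(R)$ under $E_0$.

### B.3 Two Deterministic Bounds

For $z\in B$ and $y>0$, put $d(z,y)=p^{-1}\psi(z)^T(D+yI)^{-1}\psi(z)$. For $f=\sum f_k\phi_k$ in the span of $\psi$, write $\|f\|_\lambda^2=\sum_{k\ne0}f_k^2/\lambda_k$. The variational formula for an inverse matrix gives
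$$R\,d(z,y)=\sup_f\frac{f(z)^2}{\|f\|_\lambda^2+y\tau\int_Bf^2}.$$

By the Cauchy–Schwarz inequality, $\sup|f^{(q)}|\le L\|f\|_\lambda$. Apply Taylor's formula on a subarc of length $l\le r$ containing $z$, and use the equivalence of norms on polynomials of degree below $q$. This gives $f(z)^2\le C(l^{-1}\int_Bf^2+l^{2q}\|f\|_\lambda^2)$. Taking $l=\min\{r,(y\tau)^{-1/(2q+1)}\}$, we obtain
$$d(z,y)\le C\{(py)^{-1}+y^{-\beta}\}. \tag{B.4}$$

Next suppose that $y$ stays in a compact subset of $(0,\infty)$, and that $z$ is at least $(rh)^{1/2}$ from the ends of $B$. We claim that
$$d(z,y)\le y^{-\beta}+o(1). \tag{B.5}$$

Let $\chi(u)=\min(|u|^q,1)/u^q$. Let $F$ be an even, rapidly decreasing probability density whose Fourier transform has compact support, and put $F_\epsilon(u)=F(u/\epsilon)/\epsilon$. Define a kernel $K$ through its Fourier transform,
$$\hat K(u)=1-u^q(\chi*F_\epsilon)(u).$$
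Then $K$ has compact support, $\hat K$ is real and even, and $|1-\hat K(u)|\le|u|^q$. For $|u|\ge2$ we have $|\hat K(u)|\le C/|u|$, uniformly in $\epsilon\le1$. Thus $\hat K\to(1-|u|^q)_+$ in $L^2$ as $\epsilon\to0$, by dominated convergence.

Smooth $f$ at $z$ using $K$ and the bandwidth $l=h(y\tau)$. For large $N$ the kernel is supported in $B$, so
$$|f(z)|\le\Big(l^{-1}\int\hat K^2\Big)^{1/2}\Big(\int_Bf^2\Big)^{1/2}+L\Big(\frac l{2\pi}\Big)^q\|f\|_\lambda .$$
The Cauchy–Schwarz inequality and (2) give (B.5) on letting $\epsilon\to0$.

### B.4 The Smallest Eigenvalue

We show that
$$\Pr(D+A\succeq\delta^{1/2}I\mid S)=1-o(R). \tag{B.6}$$
Let $H_1$ and $A_1$ be $H$ and $A$ computed with $\delta=1$. Since $v^TWv=\min_t(v-t\mathbf 1)^TU^{-1}(v-t\mathbf 1)$, we have $A\succeq A_1$. For large $N$, $H_1\preceq I$ and $3p/4\le\operatorname{tr}H_1\le2p$, so $EA_1\succeq\frac34I$.

Put $T=(I+\delta^{-1/2}D)^{-1/2}$. Suppose that a unit vector $v$ has $v^T(D+A_1)v<\delta^{1/2}\le1/4$. Then $|T^{-1}v|^2\le2$ and $v^T(EA_1-A_1)v\ge1/2$. Hence $\|T(A_1-EA_1)T\|\ge1/4$.

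Apply Lemma 1 to $Z_i=(2p)^{-1/2}u_i\psi(X_i)^TT$, where $u_i$ is the $i$th column of $H_1^{1/2}$. Here $\Gamma_1=H_1$, $\Gamma_2=T^2/(2p)$ and $Z^TZ=TA_1T/2$. Since $|T\psi(z)|^2=p\,\delta^{1/2}d(z,\delta^{1/2})$, (B.4) allows
$$\sigma=C\{p^{-1}+\delta^{(1-\beta)/2}\}.$$
The failure probability in (B.6) is therefore at most $C_kp\sigma^k$, which is $o(R)$ for large $k$.

Both $\psi(s)^T\Omega\psi(s)$ and $\bar\psi^T\Omega\bar\psi$ are at most $4\sum\lambda_k\le C$. The failure event thus contributes $o(R)$ to the mean squares of the first two terms of (B.3). On its complement,
$$\Delta\preceq(1+\delta^{1/2})(R/p)(D+\delta I+A)^{-1}. \tag{B.7}$$
By (B.4), $E\bar\psi^T(D+\delta I)^{-1}\bar\psi=\operatorname{tr}(D+\delta I)^{-1}/|S|\le C/\delta=o(p)$. The second term of (B.3) therefore has mean square $o(R)$.

### B.5 The Fixed Point

Apply Lemma 2 with $\Gamma=(D+\delta I)^{-1}$ and $\xi_i=p^{-1/2}\Gamma^{1/2}\psi(X_i)$. Its conditions hold by (B.4). Uniformly in $z\in B$,
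$$p^{-1}E\,\psi(z)^T(D+\delta I+A)^{-1}\psi(z)=d(z,y+\delta)+o(1). \tag{B.8}$$
The average of the left side over $B$ is $x$.

Put $y_0=\min(y,1)$. From (B.1), (B.2) and $x\le b$,
$$1/y_0\le\{1+o(1)\}\max(1,x).$$
In particular $py_0\to\infty$, so (B.4) and (B.8) give $x\le Cy_0^{-\beta}+o(1)$. Since $\beta<1$, it follows that $y_0$ is bounded away from zero.

The points excluded from (B.5) form a vanishing fraction of $B$. Averaging (B.8) again gives $x\le y_0^{-\beta}+o(1)$. Thus $1/y_0\le y_0^{-\beta}+o(1)$, which forces $y_0\to1$.

At the center $z=s$, (B.5), (B.7) and (B.8) now show that the first term of (B.3) has mean square at most $\{1+o(1)\}R$. This proves the upper bound.

For $r=1$ and the target $g-\int g$, impose $\sum w_i=0$ in Section B.2 and compare with $\psi(s)^T\hat\vartheta$. Only the first term of (B.3) then appears, so (C4) is not needed. ∎

## Appendix C The Lower Bound in Theorem 1

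We take Gaussian errors and a prior with two independent parts. The first is a truncated form of Pinsker's prior. The second is a very small, rapidly oscillating function, which will act as an added error variance $\delta R$.

### C.1 The Prior

For $0<\epsilon<1/2$, let $t(u)=(1-\epsilon)\min\{1/\epsilon,(|u|^{-q}-1)_+\}$ and $t_k=t(hk)$. By (2), for fixed $y>0$,
$$f(y):=\frac1{\tau R}\sum_{k\in\mathbb Z}\frac{t_k}{1+yt_k}\longrightarrow\frac{q+1}q\int_0^1\frac{t(u)}{1+yt(u)}\,du .$$
As $\epsilon\to0$, $y$ times this limit tends to a strictly increasing function that equals one at $y=1$. Given $\omega>0$, we may therefore fix $\epsilon<\omega$ such that
$$\lim_{N\to\infty}(1+\omega)f(1+\omega)>1. \tag{C.1}$$
Constants below may depend on $\epsilon$.

Let $g=g_1+g_2$, with all coefficients independent, centered and normal. Those of $g_1$ have variances $t_k/\tau$. Those of $g_2$ have variance $\delta R/(2M+1)$ for $|k|\le M=\lceil\delta^{-1/(2q+1)}/h\rceil$, and vanish otherwise.

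By a Riemann sum and the definition of $h$, $g_1$ contributes at most $1-\epsilon+o(1)$ to $E\sum a_k^2\theta_k^2$. The contribution of $g_2$ is $O(\delta^{1/(2q+1)})$. Both $\max_ka_k^2\operatorname{var}\theta_k$ and $\operatorname{var}\theta_0$ are $O(h)$. Gaussian concentration gives $\Pr(g\notin\mathcal G)\le Ce^{-c/h}$.

The class $\mathcal G$ is uniformly bounded. Truncating an estimator at this bound preserves locality and does not increase its risk. For truncated estimators, the event $g\notin\mathcal G$ contributes $o(R)$ to the Bayes risk, by the Cauchy–Schwarz inequality. It therefore suffices to bound $E\operatorname{var}\{g(s)\mid X,Y_S\}$ from below, uniformly over points $s$ and arcs $B$ of length $r$.

Condition on a regular $S$. Also reveal the means of $g_1$ and $g_2$ over $B$, which can only reduce the posterior variance. Since $\operatorname{var}g_2(s)=\delta R=o(R)$, it suffices to treat the target $g_1(s)$.

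### C.2 The Oscillating Part

Given its mean over $B$, the values $g_2(X_i)$ have covariance matrix $\delta R(\zeta_i^T\zeta_j)$. Here $\zeta_i$ is the projection of $(2M+1)^{-1/2}\{\phi_k(X_i)\}_{|k|\le M}$ orthogonally to its mean vector under the uniform distribution on $B$. That distribution has density at most $1/r$, so
$$E\zeta_i=0,\qquad|\zeta_i|\le1,\qquad E\zeta_i\zeta_i^T\preceq\frac I{r(2M+1)},\qquad E|\zeta_i|^2\ge1-\frac1{r(2M+1)}\to1 .$$

Let $u_i$ be the columns of $(\delta H_0)^{1/2}$, and note that $\delta H_0\preceq R(V_S+RI)^{-1}$. Lemma 1 applies to $Z_i=\zeta_iu_i^T$, with
$$\Gamma_1=E\zeta_i\zeta_i^T,\qquad\Gamma_2=\delta H_0,\qquad\nu\le2p,\qquad\sigma=C\delta^{1/(2q+1)}+R^a.$$
Since $EZ^TZ=E|\zeta_i|^2\delta H_0$, taking $k$ large shows that $\|Z^TZ-\delta H_0\|\le\epsilon$ with probability tending to one. On this event,
$$V_S+\delta R(\zeta_i^T\zeta_j)=U^{1/2}(I-\delta H_0+Z^TZ)U^{1/2}\succeq(1-\epsilon)U .$$

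The left side is the total error covariance for estimating $g_1$. The posterior variance of $g_1(s)$ is therefore at least $(1-\epsilon)v(s)$, where $v(s)$ is its posterior variance under error covariance $U$. Since $v(s)\le\sum t_k/\tau\le CR$, the complementary event costs $o(R)$.

### C.3 The Fixed Point

Let $\phi$ be the vector of the $\phi_k$ with $t_k>0$, and let $\mu$ be its mean over $B$. Put
$$T=\operatorname{diag}(t_k),\qquad\Theta=T-\frac{T\mu\mu^TT}{\mu^TT\mu},\qquad\xi(z)=(\tau R)^{-1/2}\Theta^{1/2}\phi(z).$$
Given the revealed mean, the coefficients of $g_1$ have covariance $\Theta/\tau$. The vectors $\xi_i=\xi(X_i)$ have mean zero because $\Theta\mu=0$. Also $|\xi(z)|^2\le C$ and
$$\Gamma=\Theta^{1/2}\Big(\int_B\phi\phi^T\Big)\Theta^{1/2}\preceq\Theta .$$
Apply Lemma 2 with $H=H_0$. Since $v(z)=R\,\xi(z)^TQ\xi(z)$, for every $z$ we have
$$Ev(z)/R\ge(\tau R)^{-1}\phi(z)^T\Theta(I+y\Theta)^{-1}\phi(z)-o(1/b).$$

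Put $T_y=T(I+yT)^{-1}$. Interchanging the order of two Gaussian conditionings shows that
$$\Theta(I+y\Theta)^{-1}=T_y-\frac{T_y\mu\mu^TT_y}{\mu^TT_y\mu}.$$
The diagonal entries of $T_y$ are at most $C/(1+y)$, and they are at least $1/(2+y)$ for $|k|\le1/(2h)$. Moreover $\mu_0=1$ and $\mu_k^2+\mu_{-k}^2=2\{\sin(\pi kr)/(\pi kr)\}^2$. Hence
$$|\phi(z)^TT_y\mu|\le\frac{C\log p}{r(1+y)},\qquad\mu^TT_y\mu\ge\frac c{r(1+y)},$$
where the second bound uses the terms with $|k|\le1/(2r)$. Since $r\tau R=p$ and $y\le b$, we conclude that, uniformly in $z$,
$$Ev(z)/R\ge f(y)-o(1)/(1+y). \tag{C.2}$$
The average of the left side over $B$ is $x$.

Suppose that $y\ge1+\omega$ along a subsequence. Then (B.1) and (B.2) give $xy\le1+o(1)$. But $yf(y)$ is increasing, so (C.2) gives $xy\ge(1+\omega)f(1+\omega)-o(1)$. This contradicts (C.1).

Thus $y<1+\omega$ eventually. By (C.1) and (C.2), $Ev(s)\ge R/(1+\omega)$ for large $N$. It follows that $\liminf\mathcal M_r/R\ge(1-\omega)/(1+\omega)$, and $\omega$ is arbitrary.

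When $r=1$ we have revealed $\int g$, so the bound also applies to the centered target. ∎

## Appendix D Proofs for Sections 3 and 4

### D.1 Proof of Corollary 1

We have $N/(C+t)\le\tau_r(t)\le CN$. Hence $R\asymp N^{-\beta}$, $\tau_r(R)\sim\tau_r(0)$ and $1/(rN)=o(R)$. Conditions (C1), (C3) and (C4) follow.

By interlacing, adding one index to $S$ changes $\operatorname{tr}(V_S+RI)^{-1}$ by at most a constant. The Efron–Stein inequality bounds its variance by $CrN$, and Chebyshev's inequality gives (C2).

For the first part of (5), split $V_S=D+F$ into its diagonal and off-diagonal parts. Then
$$V_S^{-1}=D^{-1}-D^{-1}FD^{-1}+D^{-1}FV_S^{-1}FD^{-1}.$$
The middle term has trace zero. The last has expected trace $O(r^2\sum_{i\ne j}V_{ij}^2)=O(r^2N)$.

For the second part, the Schur complement formula shows that $\sum_{i\in S}V^{ii}-\operatorname{tr}V_S^{-1}$ lies between the extreme eigenvalues of $V$ times $\sum_{i\in S,j\notin S}(V^{ij})^2$. Take expectations and divide by $r$.

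Finally, $\tau_r(0)=\sum_iE[V_{S\cup\{i\}}^{-1}]_{ii}$ is nondecreasing in $r$. For nondiagonal $\Sigma$, the polynomial (6) is nonconstant by (5), and so it is strictly increasing. ∎

### D.2 Proof of Corollary 2

Here $V$ is tridiagonal with entries $(-1,2,-1)$, and $R\to0$ because $\tau_r(t)\ge N/(2+t)$. Comparison with the doubly infinite matrix gives $[(V+tI)^{-1}]_{ii}\le(t^2+4t)^{-1/2}$, which proves (C3).

The eigenvalues of $V$ are $4\sin^2\{\pi j/(2N+2)\}$. Hence $\tau_1(t)\sim N/(2\sqrt t)$ when $t\to0$ and $N^2t\to\infty$. Solving (3) gives the first formula, and (C4) holds because $\mathbf 1^TV\mathbf 1=2$.

Now fix $r<1$. The matrix $V_S$ is block diagonal over the runs of $S$. For $i\in S$, $[V_S^{-1}]_{ii}=jk/(j+k)$, where $j$ and $k$ are the distances to the nearest indices outside $S$ on each side. Away from the ends of the series, these are asymptotically independent geometric variables with mean $1/(1-r)$. Given their sum, $jk/(j+k)$ has mean $(j+k+1)/6$. Dominated convergence gives
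$$\tau_r(R)/N\to\frac{3-r}{6(1-r)}.$$

Thus $R\asymp N^{-\beta}$, and (C4) holds. Adding an index changes the trace by at most the square of the length of the resulting run, and this length has bounded moments. The trace therefore has variance $O(N)$, which gives (C2). ∎

### D.3 Proof of Theorem 2

Put $R_0=P\tau^{-\beta}\sim\mathcal M_1$. Give the coefficients $\theta_k$, $k\ne0$, independent random signs and squares $\lambda_k=t_k/\tau$, with $t_k$ as in Section C.1, and let $\theta_0=0$. For large $N$ this prior is supported on $\mathcal G$. Let $\Phi$ have entries $\phi_k(X_i)$, over $k\ne0$ with $t_k>0$. Then $A=\Phi^TV^{-1}\Phi/\tau$ has mean $I$.

Let $\mathcal B(w)$ be the Bayes risk of a linear estimator, and let $w^*$ minimize it. Completing the square gives
$$\mathcal B(w)-\mathcal B(w^*)\ge c\|w-w^*\|_*^2. \tag{D.1}$$
By Jensen's inequality and (2),
$$\mathcal B(w^*)=E\operatorname{tr}\{\operatorname{diag}(\lambda_k^{-1})+\tau A\}^{-1}\ge\mathcal B_0:=\frac1\tau\sum_{k\ne0}\frac{t_k}{1+t_k}\ge\{1-C\epsilon-o(1)\}R_0,$$
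where $c$ and $C$ do not depend on $\epsilon$.

Let $F=\operatorname{diag}\{t_k/(1+t_k)\}$ and $w^\epsilon(s)=V^{-1}\Phi F\phi(s)/\tau$. Direct calculation gives $\mathcal B(w^\epsilon)=\mathcal B_0+E|F(A-I)\theta|^2$. Each entry of $A$ has variance $O(1/N)$, so the last term is $O\{(Nh)^{-1}\sum\lambda_k\}=o(R_0)$.

An asymptotically minimax $w$ has $\mathcal B(w)\le\{1+o(1)\}R_0$. Applying (D.1) to both $w$ and $w^\epsilon$ gives
$$\|w-w^\epsilon\|_*^2\le\{C\epsilon+o(1)\}R_0.$$
The entries of $F$ are within $2\epsilon$ of $(1-|hk|^q)_+$. By orthonormality, $\|w^\epsilon-w^\circ\|_*^2\le C\epsilon^2R_0+O(1/N)$ and
$$\|w^\circ\|_*^2\sim\tau^{-2}\sum_{i,j}(V^{ij})^2\int K_h^2\asymp R_0 .$$
Letting $\epsilon\to0$ proves the first assertion.

It suffices to prove the second assertion for $w^\circ$. Since $\int K_h=1$,
$$\tau^2E\{w_i^\circ(s)^2\mid X_i\}=\Big\{V^{ii}K_h(s-X_i)+\sum_{j\ne i}V^{ij}\Big\}^2+\Big(\int K_h^2-1\Big)\sum_{j\ne i}(V^{ij})^2 .$$
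Summation by parts shows that $K_h$ is uniformly bounded outside any fixed arc about zero. Summed over observations outside the window, the first term therefore has expectation $O(N)=o(N/h)$. The second term does not depend on $X_i$, and $X_i$ lies outside the window with probability $1-r$. Dividing by $\tau^2\|w^\circ\|_*^2$ completes the proof. ∎
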